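# A normal limit for aperiodic convolution experiments and exact asymptotics in the zero-two law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be a fixed probability measure on a standard Borel group or monoid, with convolution powers $\mu^n$. We study the experiment in which one draw from $\mu^n$ is observed and $n$ is unknown. We prove that $\kappa=\lim\sqrt n\,\|\mu^{n+1}-\mu^n\|$ always exists in $[0,\infty]$, where $\|\cdot\|$ is the total variation distance. For $v>0$, the Le Cam distance between $\{\mu^n\}_{n\ge n_0}$ and $\{\mathrm{Normal}(n,vn)\}_{n\ge n_0}$ tends to $0$ as $n_0\to\infty$ if and only if $0<\kappa<\infty$ and $v=1/(2\pi\kappa^2)$. In that case, $n$ has an exactly unbiased estimator with variance at most $vn$. No moment, lattice, density or commutativity assumption is made, and no rate of convergence is obtained. For aperiodic walks with trivial tail $\sigma$-field, we compute $\kappa$ in terms of additive functions. For aperiodic symmetric walks of finite entropy on countable groups, we bound $\kappa$ by the asymptotic entropy.

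**Keywords:** comparison of experiments, Le Cam distance, local asymptotic normality, convolution semigroup, negative binomial distribution, random walk on a group, zero-two law

**MSC 2020:** Primary 62B15; Secondary 60B15, 60G50, 62E20, 62F12

## 1. Introduction

Let $G$ be a standard Borel space with a measurable associative product and an identity $e$. Given a probability measure $\mu$ on $G$, let $X_0,X_1,X_2,\dots$ be independent with law $\mu$, and put
$$T_n:=X_1X_2\cdots X_n .$$
The law of $T_n$ is the convolution power $\mu^n$. We call $\{\mu^n\}_{n\ge n_0}$ a *convolution experiment*: the step law is known, the position is observed, and the number of steps is the parameter.

The negative binomial laws $\mathrm{NegBin}(r,p)$, with mean $rp/q$ and $q=1-p$, are of this form in the parameter $r$. Ouimet (2023) showed that $\{\mathrm{NegBin}(r,p)\}_{r\ge r_0}$ is within Le Cam distance $C_p r_0^{-1/2}$ of the normal experiment with the same means and variances. As in Carter (2002) and Brown et al. (2004), the argument compares a jittered mass function with a normal density. Such a comparison needs a local limit theorem. These exist for lattice sums and for sums with densities (Petrov, 1975), but on a general group there is not even a normal density to compare with.

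Our goal is to decide exactly which convolution experiments are asymptotically equivalent to a normal experiment $\{\mathrm{Normal}(n,vn)\}$. We say that $\mu$ is *aperiodic* if
$$\mu^k\text{ and }\mu^{k+1}\text{ are not mutually singular for some }k\ge1. \tag{A}$$
This holds, for example, when $\mu(\{e\})>0$. If (A) fails, then consecutive values of $n$ can be told apart without error. In Section 2, we show that (A) alone forces the likelihood ratios to be asymptotically those of a normal shift, with an information constant $J\in[0,\infty)$. When $J>0$, we construct an unbiased estimator of $n$ that attains this information.

Section 3 contains three applications. In Section 3.1, we obtain a necessary and sufficient condition for the equivalence above, in discrete and in continuous time. In Section 3.2, we compute $J$ when the walk has a trivial tail $\sigma$-field, which covers every commutative $G$. It turns out that matching the mean and variance can give the wrong normal experiment, even for a weighted sum of two negative binomial variables. In Section 3.3, we bound $J$ by the asymptotic entropy for symmetric walks of finite entropy on countable groups.

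**Notations.** Convolution is written as a product, and $\mu^0=\delta_e$. The total variation mass of a signed measure $\nu$ is $|\nu|$, so that $|\nu\nu'|\le|\nu||\nu'|$. For probability measures, $\|P-Q\|:=\frac12|P-Q|$, and $dQ/dP$ is the density of the absolutely continuous part of $Q$. The variable $Z$ is standard normal, with distribution function $\Phi$. The symbol $\Rightarrow$ means convergence in law, and $o_{\mathbb P}(1)$ is a term tending to $0$ in probability. All functions on $G$ are real and measurable.

## 2. A normal limit for convolution powers

The following lemma takes the place of a local limit theorem. It concerns small perturbations of the step law and holds for every $\mu$.

**Lemma 1 (Local asymptotic normality of a product).** *Let $f$ be bounded with $\int f\,d\mu=0$, and define $W_n$ on $G$ by*
$$W_n(T_n)=\mathbb E\big[f(X_1)+\dots+f(X_n)\mid T_n\big].$$
*Then $n^{-1}\mathbb E[W_n(T_n)^2]$ converges to its infimum $\sigma^2$, and $n^{-1/2}W_n(T_n)\Rightarrow\sigma Z$. Moreover, for $t\in\mathbb R$ and $\mu_{n,t}:=(1+tf/\sqrt n)\,\mu$,*
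$$\frac{d\mu_{n,t}^{\,n}}{d\mu^n}(T_n)=\exp\Big(\frac{t\,W_n(T_n)}{\sqrt n}-\frac{t^2\sigma^2}2\Big)+o_{\mathbb P}(1).$$

*Proof.* See Appendix A. ∎

**Remark 1.** The preservation of local asymptotic normality under loss of information was studied by Le Cam and Yang (1988); see also Pollard (2013). We use the basic case of that theory, in which many independent pieces of a sample are degraded separately. The additional point is that the score of $T_n$ is nearly additive over blocks, because its variance is subadditive. This idea is borrowed from Fisher information proofs of the central limit theorem; see Johnson and Barron (2004).

We now change the number of steps instead of their law.

**Theorem 1 (Normal limit).** *Assume (A). There exist $J=J(\mu)\in[0,\infty)$ and functions $Y_n$ on $G$ such that $Y_n(T_n)\Rightarrow\sqrt J\,Z$ and, for all integers $n'=n'(n)$ with $(n'-n)/\sqrt n\to t\in\mathbb R$,*
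$$\frac{d\mu^{n'}}{d\mu^n}(T_n)=\exp\Big(tY_n(T_n)-\frac{t^2J}2\Big)+o_{\mathbb P}(1). \tag{1}$$
*Furthermore,*
$$\|\mu^{n'}-\mu^n\|\to2\Phi\Big(\frac{|t|\sqrt J}2\Big)-1, \tag{2}$$
$$\sqrt n\,\|\mu^{n+1}-\mu^n\|\to\sqrt{\frac J{2\pi}}. \tag{3}$$

*Proof.* See Appendix A. ∎

**Remark 2.** The zero-two law (Ornstein and Sucheston, 1970; Foguel, 1976) says that $|\mu^{n+1}-\mu^n|$ either equals $2$ for all $n$ or tends to $0$. Upper bounds of order $n^{-1/2}$ are well understood; see Dungey (2008). To our knowledge, the existence of the limit (3) and the profile (2) are new in this generality.

If (A) fails, the left side of (3) tends to infinity. In that case, either $\mu^d$ satisfies (A) for some $d\ge2$, or all positive powers are mutually singular and $T_n$ determines $n$.

The functions $Y_n$ depend on the unknown $n$. The next result replaces them by a single function on $G$. Define
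$$\mathcal RF(x):=\int F(xg)\,\mu(dg),\qquad \mathcal LF(x):=\int F(gx)\,\mu(dg).$$

**Theorem 2 (Optimal unbiased estimator).** *Assume (A).*

*(a) Suppose that a function $F$ on $G$ and a constant $v\ge0$ satisfy*
$$\mathbb E[F(T_n)]=n\quad\text{and}\quad\operatorname{Var}F(T_n)\le vn\qquad\text{for all }n\ge1. \tag{4}$$
*Then $vJ\ge1$. If $vJ=1$, then*
$$\frac{F(T_n)-n}{\sqrt n}=\frac{Y_n(T_n)}J+o_{\mathbb P}(1). \tag{5}$$

*(b) If $J>0$, there exists $F$ that satisfies (4) with $v=1/J$, and also*
$$\mathcal RF=\mathcal LF=F+1\qquad\mu^n\text{-a.e., for all }n\ge1. \tag{6}$$

*Proof.* See Appendix B. ∎

**Remark 3.** Functions satisfying (6) are called quasi-biharmonic. Björklund and Hartnick (2011), following Burger and Monod (1999), obtain them by averaging a given quasimorphism, and use them to prove central limit theorems. Our construction is also an averaging, but its input is the likelihood ratio (1). A variance inequality plays the role of the bounded defect of a quasimorphism.

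## 3. Applications

We give three applications of Theorems 1 and 2.

### 3.1. Le Cam distance between convolution and normal experiments

For experiments $\mathscr P=\{P_\theta\}$ and $\mathscr Q=\{Q_\theta\}$, the deficiency is
$$\delta(\mathscr P,\mathscr Q):=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|,$$
where $K$ ranges over Markov kernels that do not depend on $\theta$. The Le Cam distance $\Delta(\mathscr P,\mathscr Q)$ is the larger of the two deficiencies. The usual way to pass from a local to a global equivalence is through a discretized preliminary estimator (Le Cam, 1986). Theorem 2 supplies that estimator.

**Theorem 3.** *Let $\mu$ be any probability measure on $G$. For $v>0$, set*
$$\mathscr P_{n_0}:=\{\mu^n\}_{n\ge n_0},\qquad\mathscr Q^v_{n_0}:=\{\mathrm{Normal}(n,vn)\}_{n\ge n_0}.$$
*The following are equivalent:*

1. *For some $v>0$, we have $\Delta(\mathscr P_{n_0},\mathscr Q^v_{n_0})\to0$ as $n_0\to\infty$.*
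2. *The limit $\kappa:=\lim\sqrt n\,\|\mu^{n+1}-\mu^n\|$ lies in $(0,\infty)$; that is, (A) holds and $J>0$.*
3. *(A) holds, and there is a function $S$ on $G$ such that $(S(T_n)-n)/\sqrt n$ is tight.*

*When they hold, $v$ is unique and equals $1/J=1/(2\pi\kappa^2)$.*

*Proof.* Theorem 2(b) gives $2\Rightarrow3$. Under 3, take $n'=n+\lfloor t\sqrt n\rfloor$ with $t$ large. The test $\{S>n+t\sqrt n/2\}$ between $\mu^n$ and $\mu^{n'}$ has both error probabilities at most $1/4$ for large $n$. Hence $J>0$ by (2), which proves $3\Rightarrow2$.

Write $Q_n:=\mathrm{Normal}(n,vn)$. Kernels contract total variation, so for $n,n'\ge n_0$,
$$\big|\,\|\mu^{n'}-\mu^n\|-\|Q_{n'}-Q_n\|\,\big|\le2\Delta(\mathscr P_{n_0},\mathscr Q^v_{n_0}). \tag{7}$$
Under 1, the choice $n'=n+1$ gives (A). The choice $n'=n+\lfloor\sqrt n\rfloor$, together with (2), then gives $J=1/v$.

It remains to prove $2\Rightarrow1$. Let $v=1/J$, take $F$ from Theorem 2(b), and fix $\eta>0$. For $j\ge0$, define
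$$I_j:=[\eta^2j^2,\eta^2(j+1)^2),\qquad c_j:=\lceil\eta^2j^2\rceil,\qquad E_j:=\{x\in G:F(x)\in I_j\}.$$
The kernel $K_1$ sends $x\in E_j$ to the uniform law on $I_j$. The kernel $K_2$ sends $y\in I_j$ to $\mu^{c_j}(\,\cdot\mid E_j)$. Wherever these rules do not define a law, we use a fixed one. We claim that
$$\limsup_n\|K_1\mu^n-Q_n\|\le\eta\sqrt J,\qquad\limsup_n\|K_2Q_n-\mu^n\|\le2\eta\sqrt J+4\eta^2J. \tag{8}$$
Since $\eta$ is arbitrary, this will prove 1.

It suffices to verify (8) along subsequences on which the fractional part of $\sqrt n/\eta$ converges, say to $\theta$. For a fixed $i\in\mathbb Z$, put $j=\lfloor\sqrt n/\eta\rfloor+i$ and $b_i:=2\eta(i-\theta)$. The endpoints of $(I_j-n)/\sqrt n$ converge to $b_i$ and $b_{i+1}$. By (5), $D_n:=(F-n)/\sqrt n$ converges in law to $Z/\sqrt J$ under $\mu^n$. Thus both $\mu^n(E_j)$ and $Q_n(I_j)$ converge to
$$w_i:=\mathbb P\big(b_i\le Z/\sqrt J<b_{i+1}\big)>0.$$
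Since $\sum_iw_i=1$, both convergences hold in $\ell^1(\mathbb Z)$ by Scheffé's lemma.

After the change of variable $y\mapsto(y-n)/\sqrt n$, the law $K_1\mu^n$ therefore converges in total variation to the histogram with mass $w_i$ on $[b_i,b_{i+1})$. If $g$ is the density of $Z/\sqrt J$, this histogram is at $L^1$ distance at most $2\eta\int|g'|\le2\eta\sqrt J$ from $g$. This gives the first bound in (8).

For the second, note that $(c_j-n)/\sqrt n\to b_i$. By (1) and (5), under $\mu^n$,
$$\frac{d\mu^{c_j}}{d\mu^n}=\exp\big(Jb_iD_n-Jb_i^2/2\big)+o_{\mathbb P}(1).$$
By fact (F1) of Appendix A, the left side is uniformly integrable and the singular part of $\mu^{c_j}$ has vanishing mass. The exponential is bounded above and away from $0$ on $E_j$, so on $E_j$ the error tends to $0$ in $L^1(\mu^n)$.

On $E_j$, the exponential varies by a factor of at most $\exp(2\eta J|b_i|+o(1))$. Two probability measures whose density ratio varies by a factor of at most $e^s$ are within distance $s$ of each other. Hence
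$$\limsup_n\big\|\mu^{c_j}(\,\cdot\mid E_j)-\mu^n(\,\cdot\mid E_j)\big\|\le2\eta J|b_i|.$$
Up to a vanishing mass, $K_2Q_n$ and $\mu^n$ are mixtures of these conditional laws, with weights that converge to $(w_i)$ in $\ell^1$. Finally, $\sum_iw_i|b_i|\le J^{-1/2}+2\eta$, and (8) follows. ∎

The result extends to a continuous parameter. Let $(P_r)_{r>0}$ be probability measures on $G$ such that $P_rP_s=P_{r+s}$ and $r\mapsto P_r(B)$ is measurable for each Borel set $B$.

**Corollary 1.** *For $v>0$, the Le Cam distance between $\{P_r\}_{r\ge r_0}$ and $\{\mathrm{Normal}(r,vr)\}_{r\ge r_0}$ tends to $0$ as $r_0\to\infty$ if and only if both of the following hold:*

- *for every $s>0$, there is an $r$ such that $P_r$ and $P_{r+s}$ are not mutually singular;*
- *$J(P_1)=1/v$.*

*Proof.* Necessity follows as in (7). Conversely, put $d_r(s):=\|P_{r+s}-P_r\|$, which is measurable in $s$ and nonincreasing in $r$. Each $P_s$ satisfies (A), so $d_r(s)\to0$ as $r\to\infty$, by (3).

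For $u\in(0,1)$, the triangle inequality through $P_{r+s+u}$ gives $d_r(s)\le d_r(u)+d_r(s+u)$. Integrating in $u$ and using dominated convergence,
$$\sup_{0<s\le1}d_r(s)\le2\int_0^2d_r(u)\,du\to0.$$
So $r$ can be replaced by $\lfloor r\rfloor$ in both experiments at a vanishing cost, and Theorem 3 applies. ∎

The first condition of Corollary 1 holds for every compound Poisson semigroup, because each $P_r$ has an atom at $e$.

**Remark 4.** Under (A), an ordinary central limit theorem with nonzero drift, for a single statistic, is enough for the equivalence. More precisely, suppose that $(S(T_n)-\ell n)/\sqrt n\Rightarrow sZ$ with $\ell\ne0$ and $s>0$. Comparing (2) with the test that thresholds $S$ at $\ell(n+n')/2$ gives
$$J\ge\ell^2/s^2. \tag{9}$$
Benoist and Quint (2016a,b) prove such a central limit theorem, with $\ell>0$, in two settings that include the following. In both, we assume $\mu(\{e\})>0$.

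- $G$ is a non-elementary hyperbolic group, $S$ is the word length, $\int S^2d\mu<\infty$, and the support of $\mu$ generates $G$ as a semigroup.
- $G=\mathrm{SL}_d(\mathbb R)$, $S$ is the logarithm of the operator norm, $\int S^2d\mu<\infty$, and the support of $\mu$ generates an unbounded, strongly irreducible semigroup.

In each case, observing the whole word or matrix $T_n$ is therefore asymptotically equivalent to observing one real normal variable.

### 3.2. The constant $J$ for walks with a trivial tail

The tail $\sigma$-field of the walk is $\bigcap_n\sigma(T_n,T_{n+1},\dots)$. It is trivial when $G$ is commutative, by the Hewitt–Savage law. On a countable group, it is also trivial when $\mu$ has finite entropy and zero asymptotic entropy (Kaimanovich and Vershik, 1983).

For walks with a trivial Poisson boundary and a finite first moment, Karlsson and Ledrappier (2007) showed that the linear drift comes from a homomorphism to $\mathbb R$. The next theorem is an analogue for information. We call a function $\varphi$ on $G$ *additive* if $\mathbb E[\varphi(X_1)^2]<\infty$ and
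$$\varphi(T_n)=\varphi(X_1)+\dots+\varphi(X_n)\quad\text{almost surely, for every }n\ge1.$$

**Theorem 4.** *Assume (A), and assume that the tail $\sigma$-field is trivial. Then*
$$J=\sup\Big\{\frac{(\mathbb E[\varphi(X_1)])^2}{\operatorname{Var}\varphi(X_1)}:\ \varphi\text{ additive},\ \mathbb E[\varphi(X_1)]\ne0\Big\},$$
*where $\sup\emptyset=0$. If $J>0$, the function $F$ of Theorem 2(b) is additive and attains the supremum.*

*Proof.* Theorem 2(a), applied to $\varphi/\mathbb E[\varphi(X_1)]$, shows that each denominator is positive and that each ratio is at most $J$. It remains to show that $F$ is additive when $J>0$.

By (6), $M_n:=F(X_0T_n)-F(T_n)$, $n\ge1$, is a martingale for the filtration $\sigma(X_0,\dots,X_n)$. By Lemma 4 in Appendix B, it is bounded in $L^2$, so it converges almost surely and in $L^2$.

For each fixed $g\in G$, the variable $\limsup_n\{F(gT_n)-F(T_n)\}$ is tail measurable, hence almost surely constant. By Fubini's theorem, the limit of $M_n$ is a function of $X_0$ alone. Every $M_n$ is a conditional expectation of this limit, so
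$$M_n=\mathbb E[M_1\mid X_0]=\mathcal RF(X_0)-1=F(X_0).$$
Thus $F(X_0T_n)=F(X_0)+F(T_n)$ almost surely, and additivity follows by induction. ∎

On $\mathbb Z^d$, an additive function is a homomorphism on the semigroup generated by the support of $\mu$, so it agrees there with a linear form. In particular, an aperiodic law on $\mathbb Z$ satisfies the conditions of Theorem 3 if and only if it has finite variance and nonzero mean. In that case, $J$ is the squared mean divided by the variance.

For $\mathrm{NegBin}(1,p)$, this gives $J=p$. After a linear rescaling, Corollary 1 then recovers the equivalence in Ouimet (2023), although not its rate.

**Remark 5 (Matching moments can fail).** Let $K$ and $K'$ be independent $\mathrm{NegBin}(r,p)$ variables, and observe $K+\alpha K'$ for a known real $\alpha$. The group $\mathbb Z+\alpha\mathbb Z$ is cyclic when $\alpha$ is rational and is isomorphic to $\mathbb Z^2$ otherwise. Theorem 4 gives
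$$J=\frac{p(1+\alpha)^2}{1+\alpha^2}\quad\text{if }\alpha\in\mathbb Q,\qquad J=2p\quad\text{if }\alpha\notin\mathbb Q.$$
The moment-matched normal experiment always corresponds to the first formula. For irrational $\alpha$, the experiment is thus asymptotically equivalent to a normal experiment, but not to the moment-matched one.

### 3.3. An entropy bound for symmetric walks

Let $G$ be a countable group, and suppose that $H(\mu):=-\sum_x\mu(x)\log\mu(x)$ is finite. The asymptotic entropy is $h:=\lim H(\mu^n)/n$.

For symmetric $\mu$ with a finite second moment, Gouëzel et al. (2015) proved that $2x\operatorname{artanh}x\le h$, where $x$ is the drift divided by the root mean square step length. In physics, thermodynamic uncertainty relations bound a squared drift divided by a variance in terms of entropy production (Barato and Seifert, 2015; Koyuk and Seifert, 2020). The following inequality is of the same kind. It applies to the constant in (3) and involves no metric.

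**Theorem 5.** *Let $G$ be a countable group. Assume (A), $H(\mu)<\infty$, and $\mu(g)=\mu(g^{-1})$ for all $g$. Then*
$$2\rho\operatorname{artanh}\rho\le h,\qquad\text{where }\rho:=\sqrt{\frac J{1+J}}. \tag{10}$$
*In particular, $h=0$ implies $\|\mu^{n+1}-\mu^n\|=o(n^{-1/2})$.*

*Proof.* We may assume $J>0$. Take $F$ from Theorem 2(b), and fix $n\ge1$. Let $a$ be the law of $(T_n,T_{n+1})$ and $b$ the law of $(T_{n+2},T_{n+1})$. By symmetry,
$$a(x,y)=\mu^n(x)\mu(x^{-1}y),\qquad b(x,y)=\mu^{n+1}(y)\mu(x^{-1}y),$$
so that $\sum a\log(a/b)=H(\mu^{n+1})-H(\mu^n)$.

We bound this relative entropy by the method of Nishiyama and Sason (2020). The function $F(y)-F(x)$ has mean $1$ under $a$ and mean $-1$ under $b$. By Lemma 4, its variance is at most $1/J$ under both. Under $m_\lambda:=(1-\lambda)a+\lambda b$, its variance is therefore at most $1/J+4\lambda(1-\lambda)$. The Cauchy–Schwarz inequality gives
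$$4\le\Big(\frac1J+4\lambda(1-\lambda)\Big)\sum\frac{(a-b)^2}{m_\lambda}.$$
Pointwise, we have $a\log(a/b)-a+b=\int_0^1\lambda(a-b)^2m_\lambda^{-1}\,d\lambda$. Summing this identity yields
$$H(\mu^{n+1})-H(\mu^n)\ge\int_0^1\frac{4\lambda\,d\lambda}{1/J+4\lambda(1-\lambda)}=\int_{-1}^1\frac{du}{\rho^{-2}-u^2}=2\rho\operatorname{artanh}\rho.$$
Averaging over $n$ proves (10). ∎

**Remark 6.** Inequality (10) is asymptotically attained on free groups. On the free group of rank $k\ge2$, consider the walk that makes a simple random walk step with probability $\beta<1$ and otherwise stays put. Set $\ell=1-1/k$. The word length satisfies a central limit theorem with drift $\beta\ell$ and variance $\beta-\beta^2\ell^2$, and $h=2\beta\ell\operatorname{artanh}\ell$. By (9), $\rho\ge\ell\sqrt\beta$. The ratio of the two sides of (10) therefore tends to $1$ as $\beta\uparrow1$.

**Remark 7.** Positive entropy does not imply $J>0$. Let $\nu$ be a step law from Remark 6. Let $\tau$ be a positive integer variable with finite mean, infinite variance, and atoms at $1$ and $2$. Then $\mu:=\mathbb E[\nu^\tau]$ is symmetric and has finite entropy, and $h>0$ because the group is nonamenable.

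However, $\mu^n$ is the image of the law of a sum of $n$ independent copies of $\tau$ under the kernel $j\mapsto\nu^j$. So (3) and Theorem 4 give $J(\mu)=0$. We do not know whether $h>0$ implies $J>0$ for finitely supported, symmetric, aperiodic $\mu$.

## Appendix A. Proof of the normal limit

We use two standard facts about likelihood ratios; see Chapter 6 of van der Vaart (1998) for contiguity and Le Cam's third lemma.

**(F1)** Suppose that $dQ_n/dP_n\Rightarrow\exp(sZ-s^2/2)$ under $P_n$. The limit has mean $1$, so the densities are uniformly integrable, the singular parts have vanishing mass, and $Q_n$ is contiguous to $P_n$. Also,
$$\|Q_n-P_n\|=\int(1-dQ_n/dP_n)_+\,dP_n\to2\Phi(|s|/2)-1.$$

**(F2)** We always have $\int|dQ/dP-dQ'/dP|\,dP\le2\|Q-Q'\|$. If $\|P_n-P_n'\|\to0$, then $dQ_n/dP_n-dQ_n/dP_n'\to0$ in $P_n$-probability, because $dP_n'/dP_n\to1$ and $dQ_n/dP_n$ is tight.

*Proof of Lemma 1.* Replacing $f$ by $tf$, we may take $t=1$. Put $v_n:=\mathbb E[W_n(T_n)^2]$, with $W_0=0$. Fix $m\ge1$, and write $n=km+j$ with $0\le j<m$. Let $B_1,\dots,B_k$ be the products of the successive blocks of $m$ steps, and let $B_{k+1}$ be the product of the last $j$ steps. By independence,
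$$S_{n,m}:=\mathbb E\Big[\sum_{i=1}^nf(X_i)\,\Big|\,B_1,\dots,B_{k+1}\Big]=\sum_{i=1}^kW_m(B_i)+W_j(B_{k+1}).$$
By associativity, $T_n=B_1\cdots B_{k+1}$. Hence $W_n(T_n)=\mathbb E[S_{n,m}\mid T_n]$, and
$$\mathbb E\big[(S_{n,m}-W_n(T_n))^2\big]=kv_m+v_j-v_n.$$
The left side is nonnegative, so $\limsup v_n/n\le v_m/m$ for each $m$. Thus $v_n/n\to\sigma^2:=\inf_m v_m/m$, and
$$\lim_n\frac1n\,\mathbb E\big[(S_{n,m}-W_n(T_n))^2\big]=\frac{v_m}m-\sigma^2\xrightarrow[m\to\infty]{}0. \tag{11}$$
For fixed $m$, the central limit theorem gives $S_{n,m}/\sqrt n\Rightarrow\sqrt{v_m/m}\,Z$. With (11), this proves $W_n(T_n)/\sqrt n\Rightarrow\sigma Z$.

The likelihood ratio of the blocks is
$$\Lambda_{n,m}:=\mathbb E\Big[\prod_{i=1}^n\Big(1+\frac{f(X_i)}{\sqrt n}\Big)\,\Big|\,B_1,\dots,B_{k+1}\Big].$$
By Jensen's inequality, $\mathbb E[\Lambda_{n,m}^2]\le c:=\exp(\int f^2d\mu)$. The likelihood ratio of $T_n$ is $\Lambda_n=\mathbb E[\Lambda_{n,m}\mid T_n]$.

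The variable $\Lambda_{n,m}$ is a product of independent factors, one for each block. A full block contributes $1+W_m(B_i)/\sqrt n+\xi_{n,i}$, where $\xi_{n,i}$ is centered and $n|\xi_{n,i}|$ is bounded by a constant depending only on $m$ and $f$. The last block contributes $1+O(n^{-1/2})$. Expanding the logarithms and using the law of large numbers, we obtain, for fixed $m$,
$$\log\Lambda_{n,m}=\frac{S_{n,m}}{\sqrt n}-\frac{v_m}{2m}+o_{\mathbb P}(1).$$

Let $V_n:=\exp(W_n(T_n)/\sqrt n-\sigma^2/2)$, which is tight. By (11), we can choose $m_n\to\infty$ so slowly that $\Lambda_{n,m_n}-V_n=o_{\mathbb P}(1)$. For $K>0$, bounded convergence and the bound $\mathbb E[(\Lambda_{n,m_n}-K)_+]\le c/K$ give
$$\limsup_n\mathbb E\big|\Lambda_{n,m_n}-\min(V_n,K)\big|\le c/K.$$
Since $V_n$ is a function of $T_n$, conditioning on $T_n$ gives the same bound with $\Lambda_n$ in place of $\Lambda_{n,m_n}$. Letting $K\to\infty$ proves $\Lambda_n-V_n=o_{\mathbb P}(1)$. ∎

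Next we need a quantitative zero-two law. The proof uses the classical splitting argument of Foguel (1976). Put $\omega:=(\delta_e+\mu)/2$.

**Lemma 2.** *Under (A), there is $C=C(\mu)>0$ such that*
$$\|\mu^{n'}-\mu^n\|\le\frac{C\,|n'-n|}{\sqrt{\min(n,n')}}\qquad\text{for all }n,n'\ge1. \tag{12}$$

*Proof.* Let $\gamma:=\mu^k\wedge\mu^{k+1}$, which has mass $\varepsilon>0$. The measure $\nu:=\mu^{k+1}$ dominates both $\gamma$ and $\gamma\mu$. Hence $\nu=\gamma\omega+\gamma'$, where $\gamma'\ge0$ has mass $1-\varepsilon$.

We claim that $\nu^m=\sum_{j=0}^m\alpha_{m,j}\omega^j$ for nonnegative measures $\alpha_{m,j}$ whose masses are the $\mathrm{Binomial}(m,\varepsilon)$ probabilities. This follows by induction, because $\nu$ commutes with $\omega$:
$$\alpha_{m,j}\,\omega^j\nu=\alpha_{m,j}\,\nu\,\omega^j=\alpha_{m,j}\gamma\,\omega^{j+1}+\alpha_{m,j}\gamma'\omega^j.$$
By unimodality of the binomial coefficients,
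$$|\omega^j(\mu-\delta_e)|\le2\max_i\binom ji2^{-j}\le\frac2{\sqrt{j+1}}.$$
Take $m=\lfloor n/(k+1)\rfloor$ and $B\sim\mathrm{Binomial}(m,\varepsilon)$. Since $\mathbb E[(B+1)^{-1}]\le1/(\varepsilon(m+1))$,
$$\|\mu^{n+1}-\mu^n\|\le\mathbb E\big[(B+1)^{-1/2}\big]\le\sqrt{\frac{k+1}{\varepsilon n}}.$$
The triangle inequality completes the proof. ∎

*Proof of Theorem 1.* The idea is to imitate a change in the number of steps by a perturbation of the step law.

*Step 1: Randomizing the number of steps.* Fix an integer $a\ge1$, and define
$$\lambda_a:=\frac{\mu^a+\mu^{a+1}}2,\qquad f_a:=\sqrt{a+\tfrac12}\;\frac{d(\mu^{a+1}-\mu^a)}{d\lambda_a},\qquad N:=\Big\lfloor\frac n{a+1/2}\Big\rfloor.$$
The function $f_a$ is bounded and centered under $\lambda_a$. For fixed $t$ and large $n$,
$$P^a_{n,t}:=\big[(1+tf_a/\sqrt N)\,\lambda_a\big]^N=\mathbb E\big[\mu^{aN+B}\big],$$
where $B$ is binomial with $N$ trials and success probability $\frac12+t\sqrt{(a+1/2)/N}$.

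The variable $aN+B$ has mean $n+t\sqrt n+O(1)$ and standard deviation at most $\frac12\sqrt{n/a}$. It is at least $n/2$ for large $n$. Therefore (12) gives
$$\limsup_n\big\|P^a_{n,t}-\mu^{n+\lfloor t\sqrt n\rfloor}\big\|\le\frac C{\sqrt a}. \tag{13}$$
Lemma 1, applied to $\lambda_a$ and $f_a$, gives a constant $J_a\ge0$ and functions $Y_n^a$ that do not depend on $t$, such that under $P^a_{n,0}$,
$$Y^a_n\Rightarrow\sqrt{J_a}\,Z,\qquad\frac{dP^a_{n,t}}{dP^a_{n,0}}=\exp\big(tY_n^a-t^2J_a/2\big)+o_{\mathbb P}(1). \tag{14}$$

*Step 2: Convergence of $J_a$.* Take $t=1/(2C)$, and put $g_a:=2\Phi(t\sqrt{J_a}/2)-1$. By (13), (14) and (F1),
$$\limsup_n\Big|\,\|\mu^{n+\lfloor t\sqrt n\rfloor}-\mu^n\|-g_a\Big|\le\frac{2C}{\sqrt a}.$$
Hence $(g_a)$ is a Cauchy sequence, and by (12) its limit is at most $1/2$. It follows that $J_a$ converges to a finite limit $J$.

*Step 3: Removing the randomization.* Choose $a_n\to\infty$ slowly enough that the following two statements hold for every rational $t$. The distance in (13) tends to $0$ with $a=a_n$, and (14) holds with $a=a_n$ and with $J$ in place of $J_a$.

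Set $Y_n:=Y_n^{a_n}$. Then $Y_n(T_n)\Rightarrow\sqrt J\,Z$, and (F2) gives (1) when $n'=n+\lfloor t\sqrt n\rfloor$ with $t$ rational. For a general sequence $n'$ and a rational $t'$, (12) gives
$$\limsup_n\|\mu^{n'}-\mu^{n+\lfloor t'\sqrt n\rfloor}\|\le C|t-t'|.$$
Letting $t'\to t$, and using (F2) and the tightness of $Y_n(T_n)$, proves (1) in general. Then (2) follows from (F1).

*Step 4: The one-step distance.* For $n\ge2$, Lemma 2 gives
$$|\mu^n(\mu-\delta_e)^2|\le|\mu^{\lfloor n/2\rfloor}(\mu-\delta_e)|^2\le12C^2/n.$$
We also have the identity
$$\mu^{n+m}-\mu^n-m(\mu^{n+1}-\mu^n)=\sum_{0\le l<i<m}\mu^{n+l}(\mu-\delta_e)^2.$$
For $t>0$ and $m=\lfloor t\sqrt n\rfloor$, it follows that
$$\Big|\,\|\mu^{n+m}-\mu^n\|-m\|\mu^{n+1}-\mu^n\|\,\Big|\le3C^2t^2.$$
Divide by $t$, let $n\to\infty$ using (2), and then let $t\downarrow0$. Since $t^{-1}\{2\Phi(t\sqrt J/2)-1\}\to\sqrt{J/(2\pi)}$, this proves (3). ∎

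## Appendix B. Construction of the optimal estimator

For a bounded function $U$ on $G$ and an integer $L\ge0$, define
$$A_LU(x):=\frac1{L+1}\sum_{i=0}^L\iint U(yxz)\,\mu^i(dy)\,\mu^{L-i}(dz).$$
Thus $x$ is inserted at a uniformly chosen position in a random product of $L$ steps.

**Lemma 3.** *For all $n\ge1$,*
$$\int A_LU\,d\mu^n=\int U\,d\mu^{L+n},\qquad\operatorname{Var}_{\mu^n}(A_LU)\le\frac n{L+1}\operatorname{Var}_{\mu^{L+n}}(U).$$
*Moreover, $\mathcal RA_LU$ and $\mathcal LA_LU$ each differ from $A_{L+1}U$ by at most $2\sup|U|/(L+2)$ everywhere.*

*Proof.* The identity is immediate. Let $V:=U(T_{L+n})$, and for $0\le i\le L$ let $V_i:=\mathbb E[V\mid X_{i+1},\dots,X_{i+n}]$. Under $\mu^n$, the $i$-th term in the definition of $A_LU$ has the law of $V_i$.

When $i$ runs through one residue class modulo $n$, the conditioning blocks are disjoint. The variables $V_i-\mathbb E[V]$ are then projections of $V-\mathbb E[V]$ onto mutually orthogonal subspaces, so their variances sum to at most $\operatorname{Var}V$. Summing over the $n$ classes gives $\sum_i\operatorname{Var}V_i\le n\operatorname{Var}V$. The variance bound follows from the convexity of the variance.

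Finally, each of $\mathcal RA_LU$ and $\mathcal LA_LU$ is the average of $L+1$ of the $L+2$ terms that define $A_{L+1}U$. ∎

*Proof of Theorem 2(a).* Put $D_n:=(F-n)/\sqrt n$. Along any subsequence, there is a further subsequence on which $(D_n,Y_n)\Rightarrow(D,Y)$ under $\mu^n$. Here $\mathbb E[D^2]\le v$ and $Y\sim\mathrm{Normal}(0,J)$.

Under $\mu^{n+\lfloor t\sqrt n\rfloor}$, the variables $D_n$ have bounded second moments, and their means tend to $t$. By (1) and Le Cam's third lemma,
$$\mathbb E\big[D\exp(tY-t^2J/2)\big]=t\qquad\text{for all }t\in\mathbb R.$$
Differentiating at $0$ gives $\mathbb E[DY]=1$, so $vJ\ge1$ by the Cauchy–Schwarz inequality. If $vJ=1$, equality forces $D=Y/J$. This holds for every subsequential limit, which proves (5). ∎

*Proof of Theorem 2(b).* Let $\psi_K(y):=\max(-K,\min(y,K))$. For $N\ge1$ and $M:=\lfloor\sqrt N\rfloor$, define
$$U:=\sqrt N\,\psi_K\big(Y_N/\sqrt J\big),\qquad\Psi_{N,K}:=\frac1M\sum_{L=N}^{N+M-1}A_LU.$$

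Fix $K$ and $n$, and let $N\to\infty$. If $(L_N-N)/\sqrt N\to t$, then $Y_N/\sqrt J\Rightarrow Z+t\sqrt J$ under $\mu^{L_N}$, by (1) and Le Cam's third lemma. Since $\psi_K$ is bounded and $1$-Lipschitz, it follows that
$$\max_{N\le L\le N+M}\operatorname{Var}_{\mu^{L+n}}(U)\le N(1+o(1)).$$
Lemma 3 and convexity then give
$$\max_{N\le L\le N+M}\operatorname{Var}_{\mu^n}(A_LU)\le n+o(1),\qquad\operatorname{Var}_{\mu^n}(\Psi_{N,K})\le n+o(1). \tag{15}$$

By the last part of Lemma 3, the sum telescopes. Uniformly on $G$,
$$\mathcal R\Psi_{N,K}-\Psi_{N,K}=\frac{A_{N+M}U-A_NU}M+O\Big(\frac K{\sqrt N}\Big),$$
and the same holds with $\mathcal L$. By (15), the $\mu^n$-variance of the first term on the right is at most $(4n+o(1))/M^2$, which tends to $0$. Its $\mu^n$-mean is
$$\frac1M\Big(\int U\,d\mu^{N+M+n}-\int U\,d\mu^{N+n}\Big)\to\mathbb E[\psi_K(Z+\sqrt J)]-\mathbb E[\psi_K(Z)].$$
As $K\to\infty$, this limit tends to $\sqrt J$.

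A diagonal choice of $(N,K)$ therefore gives bounded functions $\Psi_j$ such that, for every $n\ge1$,
$$\limsup_j\operatorname{Var}_{\mu^n}(\Psi_j)\le n, \tag{16}$$
$$\mathcal R\Psi_j-\Psi_j\to\sqrt J\quad\text{and}\quad\mathcal L\Psi_j-\Psi_j\to\sqrt J\qquad\text{in }L^2(\mu^n). \tag{17}$$
After adding constants, we may assume that $\int\Psi_j\,d\mu=\sqrt J$. Since $\int\mathcal R\Psi_j\,d\mu^n=\int\Psi_j\,d\mu^{n+1}$, induction and (17) give $\int\Psi_j\,d\mu^n\to n\sqrt J$. In particular, $C_n:=\sup_j\int\Psi_j^2\,d\mu^n$ is finite for each $n$.

Let $\zeta:=\sum_{n\ge1}2^{-n}(1+C_n)^{-1}\mu^n$. The sequence $(\Psi_j)$ is bounded in $L^2(\zeta)$, so a subsequence converges weakly to some $\Psi$. Each $\mu^n$ is bounded by a multiple of $\zeta$, so the weak convergence also holds in each $L^2(\mu^n)$. Hence $\int\Psi\,d\mu^n=n\sqrt J$, and $\operatorname{Var}_{\mu^n}(\Psi)\le n$ by (16).

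The operators $\mathcal R$ and $\mathcal L$ are contractions from $L^2(\mu^{n+1})$ to $L^2(\mu^n)$, and so they are weakly continuous. Therefore (17) gives $\mathcal R\Psi=\mathcal L\Psi=\Psi+\sqrt J$, $\mu^n$-a.e. The function $F:=\Psi/\sqrt J$ has all the required properties. ∎

The last lemma was used in the proofs of Theorems 4 and 5.

**Lemma 4.** *The function $F$ of Theorem 2(b) satisfies, for all $n\ge1$,*
$$\operatorname{Var}\big(F(T_{n+1})-F(T_n)\big)\le\frac1J,\qquad\operatorname{Var}\big(F(X_0T_n)-F(T_n)\big)\le\frac1J.$$

*Proof.* Put $d_n:=F(T_{n+1})-F(T_n)-1$. Since $\mathcal RF=F+1$, these are martingale differences, and so
$$\sum_{n=1}^{N-1}\mathbb E[d_n^2]\le\operatorname{Var}F(T_N)\le N/J.$$
Since $\mathcal LF=F+1$,
$$\mathbb E[d_{n+1}\mid X_2,\dots,X_{n+2}]=F(X_2\cdots X_{n+2})-F(X_2\cdots X_{n+1})-1,$$
which has the law of $d_n$. By Jensen's inequality, $\mathbb E[d_n^2]$ is nondecreasing in $n$. The bound on the partial sums then forces $\mathbb E[d_n^2]\le1/J$ for every $n$.

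The second inequality follows by reversing the order of multiplication in $G$, which exchanges $\mathcal R$ and $\mathcal L$ and leaves every $\mu^n$ unchanged. ∎
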